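# Can Data Processing Help Without Side Information? A Stein Phenomenon for the Nearest-Mean Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The data processing inequality implies that no processing of the observations can improve the Bayes classifier. Turgeman and Tirer recently showed that processing can improve the nearest-mean classifier on two Gaussian classes when the training set is finite. Their processing, however, is built from the true class means or from additional samples. We ask whether this outside information is necessary. Can a processing that sees only the classifier's own training inputs, without their labels, reduce the error for *every* pair of distinct class means? For a known noise level we give a complete answer, for the exact error and every sample size. With balanced training data, such a processing exists if and only if the dimension is at least three. With imbalanced data, it exists in every dimension. In particular, the balanced nearest-mean rule, known since 1962 to be admissible for the two class-conditional errors, is inadmissible for the test error exactly when $d\ge3$. We also prove a finite-sample data processing inequality that bounds the average gain of every learning rule. For each $d\ge3$, our processing attains the order of this bound under Gaussian priors.

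## 1 Introduction

Signals are often denoised or encoded before they are classified. For a classifier that knows the data distribution, this is of no use. If $y\to x\to z$ is a Markov chain, then $z$ carries no more information about the label $y$ than $x$ does, and its Bayes error is no smaller.

Turgeman and Tirer (2025) studied why learned classifiers behave differently. They considered two Gaussian classes and the nearest-mean classifier, which inserts efficient estimates of the class means into the Bayes rule. Using a normal approximation of the error, they showed that a projection which preserves the direction between the means improves this classifier at finite sample sizes. The projection is either given or learned from a large additional unlabeled sample.

That projection tells the classifier something about the distribution which the training set does not. The gain could therefore be due entirely to the added information. To isolate the effect of the processing itself, we remove the outside information. The processing may look only at the training inputs, with the labels hidden. It must also help for every pair of class means, so that a lucky guess about the means does not count.

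One might expect this to be impossible. For balanced data, the nearest-mean rule is admissible and minimax in the classical sense (Ellison, 1962; Das Gupta, 1965). Moreover, its error depends on the estimated midpoint of the classes through a single coordinate, and there is no Stein effect for a single coordinate. We show that it is possible nevertheless. Our contributions are as follows.

- For balanced training data and $d\ge3$, we construct a smooth, label-free processing that strictly reduces the error for all distinct class means. This holds even with one sample per class. We determine the gain up to factors that depend only on $d$.
- For balanced data and $d\le2$, we prove that no learning rule of any kind achieves a uniform improvement.
- For imbalanced data, we construct a label-free processing that helps in every dimension.
- We bound the average gain of every rule by the Fisher information of a prior on the midpoint. This shows that the order $N^{-2}$ of our gain, with $N$ samples per class, cannot be improved.

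## 2 Background and related work

A rule is *admissible* if no other rule has risk at most as large for all parameters and smaller for some. Stein (1956) showed that the usual estimator of a Gaussian mean is inadmissible for $d\ge3$; see also James and Stein (1961).

Citing this example, Ellison (1962) examined classification with estimated Gaussian means and known covariance, and proved that the maximum likelihood rule is admissible. Das Gupta (1965) proved admissibility and minimaxity for two classes, and Kiefer and Schwartz (1965) treated unknown covariance. For balanced data and isotropic noise, the maximum likelihood rule is the nearest-mean rule.

In these works the class of the test sample is part of the unknown parameter. A competitor must therefore be no worse on *each* class. We use the test error, which averages the two class-conditional errors and is the criterion of Turgeman and Tirer. The classical theorems do not decide admissibility for this criterion, and to our knowledge the question has not been settled elsewhere.

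Shrinkage is widely used in discriminant analysis, for example by Tibshirani et al. (2002). The domination results that we know concern estimation of the discriminant coefficients under quadratic loss (Haff, 1986; Dey and Srinivasan, 1991). Hall and Pham (2010) prove asymptotic optimality properties of centroid classifiers. Lelarge and Miolane (2019) and Njaradi et al. (2026) compute the value of additional unlabeled data in high-dimensional limits. Bleakley and Ramdas (2026) study when one sample per class suffices to beat chance. None of these works gives a finite-sample improvement of the test error for all class means.

We use two classical ideas. The first is Stein's (1956) perturbation along the field $g/(L^2+\|g\|^2)$, with a small step and a large $L$. The second is Blyth's (1951) method for proving admissibility, together with its connection to Dirichlet integrals (Brown, 1971). Brown (1966) extended the Stein effect to general location problems. His results do not apply here, because one rule must improve simultaneously for all values of an unbounded nuisance parameter, the difference of the means. Indeed, Stein's perturbation alone fails in our problem, and we need a second term that tilts the decision boundary.

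## 3 Theory

We first describe the model and the processing. We then state the results. All proofs are in Appendix A.

### 3.1 Problem setup: data model, classifier, and data processing

**Data model.** The label $y$ is uniform on $\{-1,+1\}$, and

$$x\mid y\sim\mathcal N(c+y\mu,\ \sigma^2\mathbf I_d),\qquad c,\mu\in\mathbb R^d .$$

The noise level is known, and we rescale so that $\sigma=1$. The signal-to-noise ratio is $\mathcal S=\|\mu\|^2$. The training set $\mathcal D$ contains $N_1$ independent samples from class $-1$ and $N_2$ from class $+1$, where $N_1\ge N_2\ge1$. We write $N_T=N_1+N_2$, and $N=N_1=N_2$ in the balanced case.

Turgeman and Tirer take $c=0$. For their classifier, which estimates the two means separately, this is only a choice of coordinates. For a processing, knowing the midpoint would be side information. We therefore require a gain for every $c$, including $c=0$.

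**The classifier.** Let $\hat\mu_-$ and $\hat\mu_+$ be the class averages in $\mathcal D$. The nearest-mean classifier outputs $\arg\min_{j\in\{-,+\}}\|x-\hat\mu_j\|$. Its probability of error, over both $\mathcal D$ and the test sample, is denoted by $p_x$.

**Data processing.** Let $U=\{x_1,\dots,x_{N_T}\}$ be the unordered set of training inputs. A *self-contained processing* is a map $\mathcal A:\mathbb R^d\to\mathbb R^d$ computed from $U$, $N_1$ and $N_2$ alone. It is applied to all training and test samples, and the classifier is trained on the processed data. We denote the resulting error by $p_z$ and the gain by

$$\Delta(c,\mu)=p_x-p_z .$$

Our constructions use the mean and the spread of the inputs,

$$m=\frac1{N_T}\sum_i x_i,\qquad T=\frac1{N_T}\sum_i\|x_i-m\|^2 .$$

For balanced data and $d\ge3$, fix $\epsilon,L_0>0$ and set $\lambda=1/(2N+1)$. Given $x\in\mathbb R^d$, define

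$$g=m+\lambda(x-m),\qquad v=\frac{g}{(L_0+T)^2+\|g\|^2},\qquad \beta=\frac{4\lambda}{7(d-1)}\Big(1+2NT-(2N-2)d\Big).$$

Here $g$ is the average of the training inputs and $x$. Let

$$\mathcal B(x)=x+\epsilon\lambda\,\big(1+2\beta\,v^\top(x-m)\big)\,v. \tag{1}$$

The first term in the parentheses shifts the decision boundary, and the second tilts it.

We switch this displacement off near the training inputs. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $\zeta_0>0$, let

$$\mathcal A(x)=x+\big(\mathcal B(x)-x\big)\prod_i\chi\!\left(\frac{\|x-x_i\|^2}{\zeta^2}\right),\qquad \zeta=\zeta_0\exp\Big(-\sum_i\|x_i\|^2\Big). \tag{2}$$

This is a smooth self-contained processing. It fixes every training input, so the gain is the same whether or not the classifier is retrained.

**Additional notations.** A *rule* $f$ is any measurable, possibly randomized, prediction of $y$ from $(x,\mathcal D)$. Its gain is $\Delta_f=p_x-\mathbb P(f\ne y)$. Any processing learned from $\mathcal D$, with or without labels, followed by any classifier, is a rule. We write $A\asymp_dB$ if $A/B$ lies between two positive constants that depend only on $d$.

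### 3.2 Theoretical results

Our main result determines when side information is unnecessary.

**Theorem 1** (When processing helps without side information).

1. *If $d\ge3$ or $N_1\ne N_2$, there is a self-contained processing with $p_z<p_x$ for all $c\in\mathbb R^d$ and all $\mu\neq0$.*
2. *If $d\le2$ and $N_1=N_2$, every rule with $\Delta_f\ge0$ for all $(c,\mu)$ has $\Delta_f\equiv0$.*

**Remark.** At $\mu=0$ every rule has error $1/2$, so this case must be excluded. By whitening, the theorem also holds for the plug-in linear discriminant with any known common covariance. It is consistent with Ellison's theorem: in the balanced case, the processing must sometimes raise the error on one class while lowering it by more on the other.

#### 3.2.1 Performance gain due to data processing

Part 1 of Theorem 1 follows from the next two theorems.

**Theorem 2** (The gain for balanced training data). *Let $d\ge3$. There are $\epsilon,L_0>0$, depending only on $d$, with the following property. For every $N\ge1$ there is $\zeta_0>0$ such that the processing (2) satisfies*

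$$\Delta(c,\mu)\ \asymp_d\ \frac{\sqrt{\mathcal S}\,\min\{1,\sqrt{N\mathcal S}\}}{N^2\big((1+\mathcal S)^2+\|c\|^2\big)}\,\exp\Big(-\frac{N\mathcal S}{2N+1}\Big) \tag{3}$$

*for all $c\in\mathbb R^d$ and all $\mu\ne0$.*

**Discussion.** The proof explains the role of the dimension. Suppose that $c$ is far from the origin and makes an angle $\vartheta$ with $\mu$. The shift in (1) acts like James–Stein shrinkage of the estimated midpoint. Alone, it gives a leading gain proportional to $1-2\cos^2\vartheta$, so it hurts when $\mu$ is parallel to $c$.

The tilt has no leading effect on average over the direction of $\mu$, but it moves gain from some directions to others. With both terms, the factor becomes

$$1-2(1-\Lambda)\cos^2\vartheta-\frac{2\Lambda}{d-1}\sin^2\vartheta ,$$

where $\Lambda$ measures the strength of the tilt. This is positive for all $\vartheta$ exactly when $1/2<\Lambda<(d-1)/2$. That interval is nonempty exactly when $d\ge3$.

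The value of $\Lambda$ depends on the unknown $\mu$. The key step is to show that our choice of $\beta$ keeps $\Lambda$ in $[4/7,6/7]$ for every $\mathcal S$, $N$ and $d\ge3$.

We now turn to imbalanced training data, where a simpler processing suffices.

**Theorem 3** (The gain for imbalanced training data). *Let $d\ge1$ and $N_1>N_2$. Set $\alpha=(N_1-N_2)/N_T$ and $T_0=2\alpha(1-\alpha^2)/(N_T+4)^2$. Define*

$$\mathcal A(x)=\begin{cases}(x+m)/2 & \text{if } T\le T_0\text{ and }x\notin U,\\ x&\text{otherwise.}\end{cases}$$

*Then $\Delta(c,\mu)>0$ for all $c$ and all $\mu\ne0$.*

**Remark.** This processing acts only on rare training sets, and its gain is very small. Its purpose is to show that balance is essential in part 2 of Theorem 1. For unequal class sizes the nearest-mean rule is no longer the maximum likelihood rule, and no Stein effect is needed to improve it.

#### 3.2.2 Limits on the performance gain

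The following bound applies to all rules, including those that are worse than the nearest-mean classifier for some parameters.

**Theorem 4** (A finite-sample data processing inequality). *Let $N_1=N_2=N$ and $d\ge1$. Draw $\mu\sim\mathcal N(0,\nu\mathbf I_d)$, with any $\nu>0$. Independently, draw $c$ from a density $\psi^2$, where $\psi\ge0$ has a square-integrable weak gradient. Then every rule $f$ satisfies*

$$\mathbb E\,\Delta_f(c,\mu)\ \le\ \frac1{8N^2d}\int_{\mathbb R^d}\|\nabla\psi\|^2 . \tag{4}$$

**Discussion.** The integral is one quarter of the Fisher information of the prior on the midpoint, as in the van Trees inequality (Gill and Levit, 1995). For $d\le2$, a compactly supported function can equal one on an arbitrarily large ball and still have an arbitrarily small Dirichlet integral. This gives part 2 of Theorem 1. The bound has two further consequences.

**Corollary 5** (The maximal average gain). *Let $N_1=N_2=N$.*

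1. *Let $d\ge3$ and $R\ge1$. Draw $\mu\sim\mathcal N(0,\mathbf I_d)$ and $c\sim\mathcal N(0,R^2\mathbf I_d)$ independently. Every rule has $\mathbb E\Delta_f\le 1/(32N^2R^2)$. The processing of Theorem 2, which does not depend on $R$, has $\mathbb E\Delta\asymp_d 1/(N^2R^2)$.*
2. *In any dimension, let $f$ be a rule whose prediction is unchanged when all samples are translated by the same vector. If $\Delta_f\ge0$ everywhere, then $\Delta_f\equiv0$.*

**Discussion.** Part 1 shows that using the labels, changing the classifier, or accepting losses at some parameters can increase the average gain only by a factor depending on $d$. It also quantifies the value of side information. The gain computed by Turgeman and Tirer has order $1/N$, whereas the best average gain without side information has order $1/N^2$.

Part 2 rules out several standard pipelines. A fixed matrix, whitening, or projection onto principal components of the centered training inputs cannot improve the balanced nearest-mean classifier for all class means.

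## 4 Conclusion

We asked whether a low-level processing needs outside information in order to help the nearest-mean classifier for all class means. It does not, except for balanced data in one or two dimensions. For balanced data in higher dimensions the gain is a Stein effect, and we determined its optimal order in the sample size.

The gains are small, the constants in Theorem 2 are not optimized, and we make no empirical claims. It remains to find the sharp dependence on $d$, and to treat an unknown noise level or more than two classes.

## References

- Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.
- Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.
- Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.
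- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.
- Das Gupta, S. (1965). Optimum classification rules for classification into two multivariate normal populations. *Ann. Math. Statist.* 36, 1174–1184.
- Dey, D. K. and Srinivasan, C. (1991). On estimation of discriminant coefficients. *Statist. Probab. Lett.* 11, 189–193.
- Ellison, B. E. (1962). A classification problem in which information about alternative distributions is based on samples. *Ann. Math. Statist.* 33, 213–223.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
- Haff, L. R. (1986). On linear log-odds and estimation of discriminant coefficients. *Comm. Statist. Theory Methods* 15, 2131–2144.
- Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. arXiv:1002.4781.
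- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.
- Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36, 747–770.
- Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
- Njaradi, V., Dominé, C., Swanson, R., Mondelli, M. and Saxe, A. (2026). Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.
- Tibshirani, R., Hastie, T., Narasimhan, B. and Chu, G. (2002). Diagnosis of multiple cancer types by shrunken centroids of gene expression. *Proc. Natl. Acad. Sci.* 99, 6567–6572.
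- Turgeman, R. and Tirer, T. (2025). Does the data processing inequality reflect practice? On the utility of low-level tasks. arXiv:2512.21315.

## Appendix A: Proofs

Throughout the proofs we write

$$\delta=\tfrac12(\hat\mu_+-\hat\mu_-),\quad r=\|\delta\|,\quad n=\delta/r,\quad u=\mu^\top n,\quad w=x-m,\quad s=\|\mu\|.$$

Then $\delta\sim\mathcal N(\mu,\tau\mathbf I)$ with $\tau=\frac14(N_1^{-1}+N_2^{-1})$. The vectors $m$ and $\delta$ and the array of within-class residuals are mutually independent. Given $r$, the density of $n$ on the unit sphere is proportional to $e^{ru/\tau}$. Decision ties have probability zero for the processings that we construct.

### A.1 Proof of Theorem 2

In Steps 1–6 we analyze the rule $\operatorname{sign}\big(n^\top(\mathcal B(x)-m)\big)$, whose gain we denote by $\Delta_{\mathcal B}$. Step 7 passes to the map (2).

Assume $L_0\ge d$ and $\epsilon\le1/8$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $d$. In particular, they do not depend on $N$, $c$, $\mu$, $\epsilon$ or $L_0$.

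**Step 1: An exact formula for the gain.** Here $\tau=1/(2N)\le1/2$ and $\lambda=\tau/(1+\tau)\le1/3$. We have $T=r^2+V$, where $V\sim\tau\chi^2_{(2N-2)d}$ is a function of the residuals ($V=0$ if $N=1$). Let $\bar V=\mathbb EV\le d$ and $V_0=V-\bar V$. Each moment of $V_0/\sqrt\tau$ is bounded uniformly in $N$.

Given $y$, the vectors $g=m+\lambda w$ and $w$ are uncorrelated, because $-\tau+\lambda(1+\tau)=0$. Hence

$$\delta=\mu+\sqrt\tau Z,\qquad g=c+\lambda y\mu+\sqrt\lambda\,\xi,\qquad w=y\mu+\sqrt{1+\tau}\,\xi',$$

where $Z,\xi,\xi'$ are standard Gaussian vectors and $y,Z,\xi,\xi',V$ are independent.

Put $h=\epsilon\lambda$, $L=L_0+T$ and $\beta_0=4/(7(d-1))$. Then

$$\beta=\beta_0\lambda\Big(1+\frac{r^2}\tau+\frac{V_0}\tau\Big)=\frac{\beta_0}{1+\tau}(\tau+T-\bar V),\qquad|\beta|\le L,\qquad\|v\|\le\frac1{2L}. \tag{5}$$

The score of the rule is $(n+\theta(v))^\top w+h\,n^\top v$, where $\theta(v)=2h\beta(n^\top v)v$. On the ball $\|v\|\le1/(2L)$, (5) gives

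$$\|\theta(v)\|\le h\|v\|\le\tfrac12,\qquad\|\nabla\theta(v)\|_{\mathrm{op}}\le2h. \tag{6}$$

Let $v_+$ and $v_-$ be the values of $v$ for $y=+1$ and $y=-1$. They are functions of $(r,\xi,V)$. Define

$$a_y=\frac{\mu^\top(n+\theta(v_y))}{\|n+\theta(v_y)\|},\qquad b_y=\frac{h\,n^\top v_y}{\|n+\theta(v_y)\|}.$$

Let $\Phi$ and $\phi$ be the distribution function and the density of $\mathcal N(0,1+\tau)$. Integrating over $y$ and $\xi'$ gives

$$\Delta_{\mathcal B}=\mathbb E\big[P-\Phi(u)\big],\qquad P=\tfrac12\Phi(a_++b_+)+\tfrac12\Phi(a_--b_-). \tag{7}$$

**Step 2: Averaging error terms.** Let $Y=2+\|Z\|^2+\|\xi\|+|V_0|/\sqrt\tau$. We write $X=\tilde O(B)$ if $\|X\|\le CY^CB$.

Call a function of $(n,r,\xi,V)$ *odd* if it changes sign when $n$ is replaced by $-n$ and the other arguments are fixed. The variables $u$, $a_\pm$, $b_\pm$ and $P-\Phi(u)$ are odd.

Let $\mu_\perp=\mu-un$. Its norm is the distance from $\mu$ to the line spanned by $\delta$. Since $u^2=s^2-\|\mu_\perp\|^2$ and $\lambda\le1/3$,

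$$\|\mu_\perp\|\le\min\{s,\sqrt\tau\|Z\|\},\qquad\phi(s)\le\phi(u)\le\phi(s)e^{\|Z\|^2/6}. \tag{8}$$

Set

$$G=\mathbb E[u\phi(u)],\qquad M=\phi(s)e^{\|Z\|^2/4},\qquad k=s/\sqrt\tau .$$

**Lemma 6.** *We have $G\asymp_d s\,\phi(s)\min\{1,k\}$. If $X$ is odd and $X=\tilde O(BsM)$ with $B$ deterministic, then $|\mathbb EX|\le CBG$.*

*Proof.* Averaging over the pair $\{n,-n\}$ shows that $\mathbb EX=\mathbb E[X\tanh(ru/\tau)]$ for odd $X$. Let $Z_1=\mu^\top Z/s$, and let $Z_\perp$ be the component of $Z$ orthogonal to $\mu$. Then $ru/\tau=k^2+kZ_1$, so

$$|\tanh(ru/\tau)|\le\min\{1,k\}(1+\|Z\|).$$

Since $\mathbb E[Y^Ce^{\|Z\|^2/4}]=O(1)$, we obtain $|\mathbb EX|\le CBs\,\phi(s)\min\{1,k\}$. By (8), this applies to $X=u\phi(u)$ with $B=1$, which bounds $G$ from above.

For the lower bound, write $G=\mathbb E[u\tanh(ru/\tau)\phi(u)]$. The integrand is nonnegative. The event $\{Z_1\ge1,\ \|Z_\perp\|\le1\}$ has a positive probability that depends only on $d$. On this event $u\ge s/\sqrt2$, $ru/\tau\ge k$ and $\phi(u)\ge\phi(s)$. ∎

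**Step 3: The field $v$ varies slowly.** Regard $v=g/\|p\|^2$ as a function of $p=(g,L)\in\mathbb R^{d+1}$. Its Jacobian with respect to $g$ is $J=\mathbf I/\|p\|^2-2vv^\top$. Define the deterministic quantities

$$\ell=L_0+\bar V+s^2,\quad p_0=(c,\ell),\quad\rho=\frac1{\ell^2+\|c\|^2},\quad v_0=\rho c,\quad J_0=\rho\mathbf I-2v_0v_0^\top .$$

Since $\ell^2\ge L_0(1+s^2)$, we have

$$(1+s)\sqrt\rho\le\sqrt{2/L_0}\le1. \tag{9}$$

Let $K$ be the random convex set of points $(g',L')$ such that $\|g'-c\|\le s+\|\xi\|$ and $L'$ lies in the convex hull of $\{L,\,L-V_0,\,\ell\}$. Every such $L'$ is at least $1+\min\{r^2,s^2\}$. Since $s^2\le2r^2+\|Z\|^2$,

$$1+s^2\le(2+\|Z\|^2)L'. \tag{10}$$

Also $|r^2-s^2|\le2s\|Z\|+\|Z\|^2$. Thus $\|p-p_0\|=\tilde O(1+s)$ on $K$. By (10),

$$\frac{\|p_0\|}{\|p\|}\le1+\frac{\|p-p_0\|}{L'}=\tilde O(1).$$

As functions of $p$, $v$ is homogeneous of degree $-1$, while $J$ and $vv^\top$ are homogeneous of degree $-2$. All three are smooth away from zero. Therefore, uniformly on $K$,

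$$v=\tilde O(\sqrt\rho),\qquad J=\tilde O(\rho),\qquad\nabla_pJ,\ \nabla_p(vv^\top)=\tilde O(\rho^{3/2}). \tag{11}$$

The mean value theorem and (9) now give, uniformly on $K$,

$$J-J_0=\tilde O(\rho/\sqrt{L_0}),\qquad vv^\top-v_0v_0^\top=\tilde O(\rho/\sqrt{L_0}). \tag{12}$$

Let $\bar J$ be the average of $J$ over the segment that joins the two points $(c\pm\lambda\mu+\sqrt\lambda\xi,\,L)$ of $K$. Then

$$v_+-v_-=2\lambda\bar J\mu=\tilde O(s\rho). \tag{13}$$

**Step 4: Linearization.** Define the odd variable

$$H_1=h\lambda\,n^\top\bar J\mu+h\beta\sum_{y=\pm}(n^\top v_y)(\mu_\perp^\top v_y).$$

**Lemma 7.** *We have $\Delta_{\mathcal B}=\mathbb E[\phi(u)H_1]+O(h^2\rho G)$.*

*Proof.* Define $H$ and $D$ by $a_++b_+=u+H+D$ and $a_--b_-=u+H-D$. Expanding the normalized vector in $a_y$, and using (6) and (11), gives

$$a_y=u+\mu_\perp^\top\theta(v_y)+\tilde O(sh^2\rho).$$

By (6), the function $v\mapsto h(n^\top v)\big(\|n+\theta(v)\|^{-1}-1\big)$ has gradient $O(h^2)$ on the ball $\|v\|\le1/(2L)$. Hence (13) gives

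$$b_+-b_-=2h\lambda\,n^\top\bar J\mu+\tilde O(sh^2\rho).$$

Moreover $b_y=\tilde O(h\sqrt\rho)$. Together with (8) and (9), these estimates imply

$$H=H_1+\tilde O(sh^2\rho),\qquad H=\tilde O(s),\qquad H,D=\tilde O(h\sqrt\rho). \tag{14}$$

We also need a bound without powers of $Y$. By (5) and (6), $|a_y-u|\le sh/L$ and $|b_y|\le h/L$. Thus $|H|+|D|\le h(1+s)/L$. For every $z$ with $|z|\le|H|+|D|$, the bounds (8), (10) and $h\le1/24$ give

$$\phi(u+z)\le\phi(u)e^{s|z|}\le\phi(u)e^{2h(2+\|Z\|^2)}\le2M .$$

Since $|\phi'(z)|\le|z|\phi(z)$, Taylor's theorem yields

$$|\Phi(u+H)-\Phi(u)-\phi(u)H|\le H^2(s+|H|)M .$$

Next,

$$P-\Phi(u+H)=\frac12\int_0^{|D|}\big[\phi(u+H+z)-\phi(u+H-z)\big]\,dz .$$

The two densities are at most $2M$, and their logarithms differ by at most $2|u+H|z$. Hence $|P-\Phi(u+H)|\le D^2(s+|H|)M$.

By (14), the odd variable $P-\Phi(u)-\phi(u)H_1$ is therefore $\tilde O(h^2\rho\,sM)$. The claim follows from (7) and Lemma 6. ∎

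**Step 5: The strength of the tilt.** Let $t=u/s$ be the cosine of the angle between $\delta$ and $\mu$, and let $q=r/\sqrt\tau$. Write $\langle F\rangle=\mathbb E[u\phi(u)F]/G$, and define

$$\Lambda=\beta_0\big\langle(1-t^2)(1+q^2)\big\rangle .$$

**Lemma 8.** *For all $d\ge3$, $N\ge1$ and $\mu\ne0$, we have $4/7\le\Lambda\le6/7$.*

*Proof.* The joint density of $(q,t)$ on $(0,\infty)\times(-1,1)$, multiplied by $\phi(u)$, is proportional to

$$W=q^{d-1}(1-t^2)^{(d-3)/2}\exp\Big(-\frac{q^2}2+qkt-\frac{\lambda k^2t^2}2\Big).$$

Thus $\langle F\rangle=\iint FtW\big/\iint tW$. Direct differentiation gives

$$\partial_t\big[t^2(1-t^2)W\big]-\partial_q\big[qt(1-t^2)W\big]=tW\Big[(1-t^2)(1+q^2-\lambda k^2t^2)-(d-1)\Big].$$

All boundary terms vanish on integration. Hence

$$\big\langle(1-t^2)(1+q^2)\big\rangle-\lambda\big\langle(1-t^2)k^2t^2\big\rangle=d-1. \tag{15}$$

On functions that are even in $t$, we may combine $t$ with $-t$. Then $\langle\cdot\rangle$ becomes an expectation under a probability measure on $\{t>0\}$. Under this measure, the conditional density of $q$ given $t$ is proportional to $q^{d-1}e^{-q^2/2}\sinh(qkt)$.

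If the power $q^{d-1}$ is replaced by $q$, the mean of $q^2$ is the ratio of the third and first moments of $\mathcal N(kt,1)$. This ratio is $k^2t^2+3$. Reweighting by the increasing function $q^{d-2}$ can only increase the mean of $q^2$. Therefore

$$0\le\big\langle(1-t^2)k^2t^2\big\rangle\le\big\langle(1-t^2)(1+q^2)\big\rangle .$$

With (15) and $\lambda\le1/3$, this gives

$$d-1\le\big\langle(1-t^2)(1+q^2)\big\rangle\le\tfrac32(d-1).$$

Multiplying by $\beta_0$ proves the lemma. ∎

**Step 6: The leading term.** Let $\Pi=\mu\mu^\top/s^2$ and $\Xi=\Pi-(\mathbf I-\Pi)/(d-1)$. Given $(r,t,\xi,V)$, the law of $n$ is invariant under the orthogonal maps that fix $\mu$. The conditional means of $n\mu^\top$ and $n\mu_\perp^\top$ are therefore $u\Pi$ and $u(1-t^2)\Xi$. Using (5), we get

$$\frac{\mathbb E[\phi(u)H_1]}{h\lambda G}=\big\langle\operatorname{tr}(\Pi\bar J)\big\rangle+\beta_0\sum_{y=\pm}\Big\langle(1-t^2)\Big(1+q^2+\frac{V_0}\tau\Big)v_y^\top\Xi v_y\Big\rangle. \tag{16}$$

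By Lemma 6 and (8), if $F$ is even in $n$ and $F=\tilde O(B)$ with $B$ deterministic, then $\langle F\rangle=O(B)$. We use this for each error term below.

First consider the term containing $V_0$. Let $\tilde v_y$ be $v_y$ with $L$ replaced by $L-V_0=L_0+r^2+\bar V$. The variables $\tilde v_y$, $u$ and $t$ are jointly independent of $V$, and $\mathbb EV_0=0$. We may therefore subtract $\tilde v_y^\top\Xi\tilde v_y$ from $v_y^\top\Xi v_y$ in this term. By (11),

$$\frac{V_0}\tau\big(v_y^\top\Xi v_y-\tilde v_y^\top\Xi\tilde v_y\big)=\tilde O\Big(\frac{V_0^2}\tau\rho^{3/2}\Big)=\tilde O(\rho^{3/2}).$$

By (9), the term contributes $O(\rho/\sqrt{L_0})$.

In the remaining terms, $(1-t^2)q^2=\|Z_\perp\|^2=\tilde O(1)$. By (12), we may replace $\bar J$ with $J_0$ and $v_yv_y^\top$ with $v_0v_0^\top$ at a cost of $O(\rho/\sqrt{L_0})$. Up to this error, the right side of (16) equals

$$\operatorname{tr}(\Pi J_0)+2\Lambda\,v_0^\top\Xi v_0=\rho-2(1-\Lambda)\|\Pi v_0\|^2-\frac{2\Lambda}{d-1}\|(\mathbf I-\Pi)v_0\|^2. \tag{17}$$

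By Lemma 8 and $d\ge3$, both $1-\Lambda$ and $\Lambda/(d-1)$ lie in $[0,3/7]$. Since $\|v_0\|^2\le\rho$, the quantity (17) lies in $[\rho/7,\rho]$. Lemma 7 and $h=\epsilon\lambda$ now give

$$\frac17-C\big(\epsilon+L_0^{-1/2}\big)\ \le\ \frac{\Delta_{\mathcal B}}{\epsilon\lambda^2\rho G}\ \le\ 1+C\big(\epsilon+L_0^{-1/2}\big).$$

Choose $\epsilon$ and $L_0$, depending only on $d$, so that $C(\epsilon+L_0^{-1/2})\le1/14$. Then $\Delta_{\mathcal B}\asymp_d\lambda^2\rho G$. By Lemma 6 and the definition of $\rho$, the gain $\Delta_{\mathcal B}$ satisfies (3).

**Step 7: Passing to the map (2).** Since $\mathcal A$ fixes the training inputs, the retrained classifier predicts $\operatorname{sign}\big(n^\top(\mathcal A(x)-m)\big)$. Hence

$$\mathcal E(c,\mu):=\Delta-\Delta_{\mathcal B}=\mathbb E\big[y\,F(x,\mathcal D)\big],$$

where $F$ is half the difference of the two predictions. We have $|F|\le1$, and $F$ vanishes unless $x$ lies in a union of $2N$ balls of radius $\zeta$. Exchanging the two training classes changes the sign of $F$, so $\mathcal E$ is even in $\mu$. Also $\mathcal E(c,0)=0$.

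Differentiate the Gaussian densities under the integral, at most twice in $\mu$. The density of $x$ and its derivatives are bounded. The integral over $x$ therefore contributes at most $C_N\zeta_0^d\prod_ie^{-d\|x_i\|^2}$, where $C_N$ depends on $N$ and $d$. For a training sample,

$$\mathbb E\,e^{-d\|x_i\|^2}=(2d+1)^{-d/2}\exp\Big(-\frac d{2d+1}\|c\pm\mu\|^2\Big),$$

and differentiating its density adds only polynomial factors. Thus $\mathcal E$ and its first two derivatives in $\mu$ are bounded by

$$C_N\zeta_0^d\,(1+\|c\|+s)^2\exp\Big(-\frac{2Nd}{2d+1}\big(\|c\|^2+s^2\big)\Big).$$

Here $2Nd/(2d+1)\ge6/7$. For $s\le1$ we apply Taylor's theorem, using that $\mathcal E$ and its gradient vanish at $\mu=0$. For all $c$ and $\mu$ we conclude that

$$|\mathcal E(c,\mu)|\le C_N\zeta_0^d\min\{1,s^2\}\exp\Big(-\frac34\big(\|c\|^2+s^2\big)\Big).$$

Since $\Delta_{\mathcal B}$ satisfies (3), a sufficiently small $\zeta_0=\zeta_0(N,d)$ ensures $|\mathcal E|\le\Delta_{\mathcal B}/2$ everywhere. This proves Theorem 2. ∎

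### A.2 Proof of Theorem 3

We have $(\hat\mu_++\hat\mu_-)/2=m+\alpha\delta$. The nearest-mean classifier therefore predicts $+1$ exactly when $n^\top w>\alpha r$. Also $T=(1-\alpha^2)r^2+V$, where $V\ge0$ is a function of the residuals. Given $y$, the vector $w$ is independent of $(\delta,V)$ and has law $\mathcal N((y+\alpha)\mu,\omega^2\mathbf I)$, where $\omega^2=1+1/N_T\in(1,2)$.

The processing fixes the training inputs. On the event $\{T\le T_0\}$ it raises the threshold from $\alpha r$ to $2\alpha r$, and otherwise it does nothing. Let $\phi_\omega$ be the density of $\mathcal N(0,\omega^2)$. Then

$$\Delta=\frac12\,\mathbb E\left[\mathbf 1\{T\le T_0\}\int_{\alpha r}^{2\alpha r}\Big(\phi_\omega\big(z+(1-\alpha)u\big)-\phi_\omega\big(z-(1+\alpha)u\big)\Big)dz\right].$$

Average over the pair $\{n,-n\}$, whose conditional probabilities are proportional to $e^{\pm ru/\tau}$. This does not change $T$. The integrand becomes

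$$\frac{\phi_\omega(z)\,e^{-(1+\alpha)^2u^2/(2\omega^2)}}{\cosh(ru/\tau)}\Big[e^{2\alpha u^2/\omega^2}\cosh(K_-u)-\cosh(K_+u)\Big],$$

where

$$K_-=\frac r\tau-\frac{(1-\alpha)z}{\omega^2},\qquad K_+=\frac r\tau+\frac{(1+\alpha)z}{\omega^2}.$$

Since $1/\tau=N_T(1-\alpha^2)$ and $z\le2\alpha r$, we have $0\le K_+\le(N_T+4)r$. On $\{T\le T_0\}$ this gives $K_+^2\le2\alpha$. For $u\neq0$ it follows that

$$\cosh(K_+u)\le e^{K_+^2u^2/2}\le e^{\alpha u^2}<e^{2\alpha u^2/\omega^2}.$$

The bracket is therefore positive. The event $\{T\le T_0\}$ has positive probability, and $u\ne0$ almost surely when $\mu\ne0$. Hence $\Delta>0$. ∎

### A.3 Proof of Theorem 4

We give the rule additional information, after which the problem is a one-dimensional test.

**Reduction.** The residuals are independent of $(y,c,\mu,x,m,\delta)$ and act only as randomization. We may therefore take the data to be $(m,w,\delta)$.

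Let $\kappa=\nu/(\nu+\tau)$. Under the prior, $\mu=\kappa\delta+\mu'$, where $\mu'\sim\mathcal N(0,\kappa\tau\mathbf I)$ is independent of $\delta$. Write

$$m=c+\eta_1,\qquad w=y\kappa\delta+\eta_2,\qquad\eta_2=y\mu'+(x-c-y\mu)-\eta_1 .$$

The pair $(\eta_1,\eta_2)$ is centered Gaussian and independent of $(y,c,\delta)$. The covariance of $\eta_2$ is $\omega^2\mathbf I$, where now $\omega^2=1+\tau+\kappa\tau$. The cross-covariance is $-\tau\mathbf I$.

Set $b=\tau/\omega^2$. Then $\eta_3=\eta_1+b\eta_2$ is independent of $(y,c,\delta,\eta_2)$, and

$$m=z+\eta_3-bw,\qquad\text{where }z=c+yb\kappa\delta .$$

Thus the data can be generated from $(z,w,\delta)$ and independent noise. By the data processing inequality for the Bayes error, no rule is better than the Bayes rule that observes $(z,w,\delta)$.

**The one-dimensional test.** Fix $\delta$. Let $a=\kappa r/\omega$ and $o=n^\top w/\omega$, and let $\varphi$ be the standard normal density. The other components of $w$ are independent of $(y,z,o)$. The joint density of $(y,z,o)$ is

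$$\tfrac12\,\psi^2(z-yb\kappa\delta)\,\varphi(o-ya).$$

The nearest-mean classifier predicts $\operatorname{sign}(o)$.

For fixed $z$, let $A\ge B$ be the two numbers $\psi(z\pm b\kappa\delta)$. The Bayes rule can differ from $\operatorname{sign}(o)$ only on the half-line where $\operatorname{sign}(o)$ selects the label of smaller weight. Its gain at this $z$ is

$$\frac12\int_0^\infty\big(A^2\varphi(o+a)-B^2\varphi(o-a)\big)_+\,do\ \le\ \frac{\varphi(a)}2\int_0^\infty\big(A^2e^{-ao}-B^2e^{ao}\big)_+\,do=\frac{\varphi(a)}{2a}(A-B)^2 .$$

**Integration.** By the Cauchy–Schwarz inequality along line segments,

$$\int\big(\psi(z+b\kappa\delta)-\psi(z-b\kappa\delta)\big)^2dz\le4b^2\kappa^2r^2\int(n^\top\nabla\psi)^2 .$$

Under the prior, $n$ is uniform on the sphere and independent of $r$. Also $b\kappa r=\tau a/\omega$. Averaging over $\delta$ gives

$$\mathbb E\Delta_f\le\frac{2\tau^2}{\omega^2d}\,\mathbb E[a\varphi(a)]\int\|\nabla\psi\|^2 .$$

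Finally, $a\varphi(a)\le(2\pi e)^{-1/2}<1/4$, $\omega\ge1$ and $\tau=1/(2N)$. This proves (4). ∎

### A.4 Proofs of Theorem 1 and Corollary 5

*Proof of Theorem 1.* Part 1 follows from Theorems 2 and 3.

For part 2, suppose that $\Delta_f\ge0$ everywhere. Let $\bar\Delta_f(c)$ be its average over $\mu\sim\mathcal N(0,\mathbf I)$. Both sides of (4) are quadratic in $\psi$, so the inequality

$$\int\psi^2\,\bar\Delta_f\le\frac1{8N^2d}\int\|\nabla\psi\|^2$$

holds without normalizing $\psi$. For $R>1$, take

$$\psi_R(c)=\min\Big\{1,\Big(2-\frac{\log\|c\|}{\log R}\Big)_+\Big\}.$$

This function equals one on $\{\|c\|\le R\}$ and has compact support. Its Dirichlet integral is $2\pi/\log R$ for $d=2$, and at most $2/(R\log^2R)$ for $d=1$. Letting $R\to\infty$ gives $\int\bar\Delta_f=0$.

Thus $\Delta_f=0$ for almost all $(c,\mu)$. The law of the data is continuous in $(c,\mu)$ in total variation, so $\Delta_f$ is continuous. Hence $\Delta_f\equiv0$. ∎

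*Proof of Corollary 5.* If $\psi^2$ is the density of $\mathcal N(0,R^2\mathbf I)$, then $\int\|\nabla\psi\|^2=d/(4R^2)$. Theorem 4 gives $\mathbb E\Delta_f\le1/(32N^2R^2)$ in every dimension.

For the lower bound in part 1, consider the event $\{1\le\mathcal S\le2,\ \|c\|^2\le2dR^2\}$. Its probability is bounded below in terms of $d$. On this event, the right side of (3) is at least a positive constant, depending only on $d$, times $1/(N^2R^2)$. Outside the event the gain is nonnegative.

In part 2, $\Delta_f$ does not depend on $c$. Letting $R\to\infty$ in the upper bound shows that its average over $\mu\sim\mathcal N(0,\mathbf I)$ is at most zero. Since $\Delta_f$ is nonnegative and continuous, it vanishes identically. ∎
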